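# Polynomially Many Uniform Samples Determine Compactly Supported Semialgebraic Signals in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove exact sampling results for signals described by polynomial equations and inequalities. The class contains Diracs, spline curves, and regions with algebraic boundaries, all carrying bounded semialgebraic intensities. In any fixed dimension, a signal made of $M$ pieces of degree at most $d$, supported in a fixed cube of side smaller than the period, is determined within this class by uniform samples taken with a sinc kernel of bandwidth $O(M^4d^{\,c})$. The exponent $c$ depends only on the dimension. The same number of samples per axis suffices for a Gaussian kernel of fixed width and spacing. No separation, smoothness, or genericity is assumed. For a semialgebraic model with $p$ degrees of freedom and a sufficiently large period, any $2p+1$ sampling positions in the cube suffice for almost every kernel of polynomial bandwidth. The main tool is a doubling inequality for period integrals with a polynomial exponent. The results give uniqueness and a Lipschitz extrapolation bound with an exponentially large constant. They do not give an efficient reconstruction algorithm.**

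***Index Terms*—Doubling inequalities, finite rate of innovation, Radon transform, semialgebraic signals, Wronskians.**

## I. Introduction

Sampling theory extends beyond bandlimited functions to signals with finitely many degrees of freedom. In one dimension, streams of Diracs and piecewise polynomials are determined by finitely many lowpass samples [1]. Maravić and Vetterli [2] carried this program to two dimensions. They considered samples

$$y[k]=\langle g(x),\varphi(x-kT_s)\rangle \tag{1}$$

taken with a sinc or Gaussian kernel $\varphi$, and treated Diracs, segments, and polygons satisfying conditions on their vertices. They asked which kernels allow a number of samples proportional to the number of degrees of freedom. They also predicted that a much larger class of signals can be sampled exactly, and pointed to the Radon transform as a possible tool (see also [3]).

Later results fall into three groups. Kernels that reproduce polynomials give exact moments, from which polygons [4] and sublevel sets of a polynomial [5], [6] can be recovered. Edges that are zero sets of trigonometric polynomials can be recovered from lowpass data [7], [8]. Finally, fixed sets of Fourier coefficients are known to determine Diracs [9] and polygons [10]. In each case, the model and the measurements are matched so that the data satisfy a finite algebraic identity. Such an identity is not available when an ordinary curved object, say a union of ellipses or a spline outline, is observed through a sinc or Gaussian kernel. Approximating the object is not enough, since two distinct signals can be arbitrarily close.

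In this paper, we show that the match between model and kernel is unnecessary. Fix the dimension $n$ and a cube $\Omega=[-a,a]^n$. Consider sums of $M$ pieces in $\Omega$, each a bounded semialgebraic density of degree at most $d$ on a set of any dimension. We prove that bandwidth $B=O(M^4d^{\,c})$ determines every such signal within its class, provided that the period exceeds $2a$. The same holds for $(B+1)^n$ uniform Gaussian samples (Proposition 5). Since Diracs alone require sinc bandwidth $B\ge M$, the necessary bandwidth grows polynomially in $M$. To our knowledge, no polynomial bound was known even for planar regions bounded by arbitrary cubic splines. We then reduce the number of samples to $2p+1$ for semialgebraic models with $p$ parameters, using generic positions or, for a period exceeding $4a$, a generic kernel (Proposition 6).

The proof shows that the difference of two signals is controlled by its own low-order moments, however much cancellation it contains. This is a form of Taylor domination [11]. We derive it from a doubling inequality for the Cauchy transforms of Radon projections. Doubling inequalities for algebraic functions [12] do not suffice: the transforms are transcendental, and even a sum of $M$ algebraic functions has degree exponential in $M$. The uniform zero estimates for Abelian integrals in [13] are doubly exponential in the degree.

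We use the classical Wronskian factorization, which was applied to zero counting in [14] and to Abelian integrals in [15]. We also use norms of exterior products of derivatives, as in the theory of associated curves [16]. The main step is to measure these products in the Hodge metric. Their logarithms then become differences of potentials of polynomial mass, whatever the coefficients of the signal.

The paper is organized as follows. Section II defines the signals and lists the results we quote. Section III studies their projections, and Section IV proves the doubling inequality. Section V treats the sinc and Gaussian kernels. Section VI reduces the number of samples, and Section VII concludes with open questions.

## II. Semialgebraic Signals of Finite Complexity

### A. Signal Model

A semialgebraic set has *degree at most $d$* if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $d$. We always take $d\ge2$.

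A *piece of degree at most $d$* is a signed measure

$$\langle g,\phi\rangle=\int_A\phi(x)f(x)\,d\mathcal H^k(x). \tag{2}$$

Here $A\subset\Omega$ has dimension $k\in\{0,\dots,n\}$, $\mathcal H^k$ is $k$-dimensional Hausdorff measure, and $f:A\to\mathbb R$ is a bounded function whose graph is semialgebraic of degree at most $d$. The bound on $f$ need not be known. Let $\mathcal S(M,d)$ be the set of sums of at most $M$ such pieces.

For $n=2$, the cases $k=0,1,2$ give weighted Diracs, weighted algebraic arcs, and shaded regions. A region bounded by $M$ spline arcs of bounded degree is a signed sum of $O(M)$ pieces of bounded degree, namely the regions between its monotone arcs and the bottom of $\Omega$. Pieces may overlap, touch, have cusps, or nearly cancel.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, except that from Section V on, $C$ may also depend on $a$ and on the fixed parameters of the kernel. Constants in asymptotic estimates at a singular point may depend on the signal. Only the exponents in those estimates will matter.

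### B. Semialgebraic Estimates

We use the following facts about a bounded number of real variables [17].

- A set defined by a first-order formula in polynomials of total degree at most $d$ has degree at most $d^{\,c}$.
- A set of degree at most $d$ has a cylindrical decomposition into at most $d^{\,c}$ cells of degree at most $d^{\,c}$. The sum of its Betti numbers is at most $d^{\,c}$.
- (Hardt's theorem.) A semialgebraic family of pairs of sets is semialgebraically trivial over each part of some finite partition of its base.

A set of dimension $j$ and degree at most $d$ lies in a complex algebraic set of dimension at most $j$ whose equations have total degree at most $d^{\,c}$. Indeed, its projection to each coordinate $(j+1)$-plane has empty interior, so it lies in a hypersurface of degree at most $d^{\,c}$. On the intersection of the corresponding complex cylinders, any $j+1$ coordinates are algebraically dependent.

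### C. Spaces of Periods

Let $S\subset\mathbb C$ be finite, with $|S|\ge2$, and put $U=\mathbb C\setminus S$. Write $\lambda|dz|$ for the complete metric of curvature $-1$ on $U$. Its area is $2\pi(|S|-1)$. We quote two facts from Hodge theory.

*(H1)* Suppose that an algebraic family of pairs of complex varieties $(X_z,X_z')$ is topologically locally trivial over $U$. Then every irreducible subquotient of the local system $H_k(X_z,X'_z;\mathbb C)$ underlies a polarized complex variation of Hodge structure. This combines the existence of a graded-polarizable variation of mixed Hodge structure [18] with Deligne's decomposition of its graded pieces [19, 1.12–1.13].

*(H2)* A polarized complex variation of rank $\rho$ carries a positive definite Hermitian metric, the Hodge metric. Its flat connection has the form $\nabla+\theta+\theta^*$, where $\nabla$ is unitary with curvature $-[\theta,\theta^*]$, and $\theta=\Theta\,dz$ is nilpotent and $\nabla$-holomorphic. For the holomorphic structure defined by the flat sections, the Chern curvature is $-2[\theta,\theta^*]$. Moreover,

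$$|\Theta|\le\rho^{3/2}\lambda \tag{3}$$

in the Frobenius norm [20], [21].

We recall why the constant in (3) is polynomial. Write $\Theta$ in strictly triangular form in an orthonormal basis, and pair $[\Theta,\Theta^*]$ with $\operatorname{diag}(1,\dots,\rho)$. This gives $|\Theta|^2\le\rho^{3/2}|[\Theta,\Theta^*]|$. Bochner's inequality then yields

$$\Delta\log|\Theta|\ge\frac{2|[\Theta,\Theta^*]|^2}{|\Theta|^2}\ge2\rho^{-3}|\Theta|^2,$$

and the Ahlfors–Schwarz lemma gives (3).

Now take variations of ranks at most $q$ and of total rank at most $r$. Let $E$ be the tensor product of one exterior power of each. Connections and curvatures add over tensor factors. Hence a nonzero local flat section $e$ of $E$ and a nonzero holomorphic section $\sigma$ of $E^*$ satisfy

$$\big|d\log\|e\|\big|\le Crq^3\lambda|dz|,\qquad \Delta\log\|\sigma\|\ge-Crq^3\lambda^2. \tag{4}$$

These are the only properties of the metric used below.

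A *period space of size $q$* is a vector space $\mathcal F$ of multivalued holomorphic functions on some $U=\mathbb C\setminus S$, closed under analytic continuation, with the following properties.

1. $\dim\mathcal F\le q$ and $2\le|S|\le q$.
2. In sectors at $s\in S$, every branch is $O(|z-s|^{-q})$. In sectors at infinity, every branch is $O(|z|^q)$.
3. Every irreducible subquotient of the local system of germs of $\mathcal F$ underlies a polarized complex variation of Hodge structure.

## III. Projections of a Semialgebraic Signal

Let $g$ be one piece and $v\in\mathbb R^n$ a unit vector. The Cauchy transform of the Radon projection of $g$ in the direction $v$ is

$$\Phi(z)=\int\frac{dg(x)}{z-v\cdot x},\qquad z\notin I=[-a\sqrt n,a\sqrt n]. \tag{5}$$

We show that $\Phi$ belongs to a period space of size $d^{\,c}$.

### A. Representation by a Chain

Up to an $\mathcal H^k$-null set, $A$ is a union of at most $d^{\,c}$ graphs over open subsets of coordinate $k$-planes. A sum of $d^{\,c}$ period spaces of size $d^{\,c}$ has size at most $d^{\,2c}$, so it suffices to treat one graph.

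Orient the graph by its projection, and let $\tau(x)\in\Lambda^k\mathbb R^n$ be its unit tangent $k$-vector. After removing another semialgebraic null set,

$$\widetilde A=\{(x,f(x)\tau(x)):x\in A\}\subset\mathbb R^m,\qquad m=n+\binom nk,$$

is a bounded oriented $C^1$ manifold of degree at most $d^{\,c}$. Write $y=(x,(t_J))$ for the coordinates of $\mathbb R^m$, and put $\omega=\sum_Jt_J\,dx_J$. Then

$$\langle g,\phi\rangle=\int_{\widetilde A}\phi\,\omega.$$

Triangulating the closure of $\widetilde A$ gives a compact semialgebraic $k$-chain. Its boundary lies in the frontier of $\widetilde A$, which has dimension less than $k$. By Section II-B, the chain and its boundary lie in complex algebraic sets $V\supset V'$ of dimensions at most $k$ and $k-1$, defined by equations of total degree at most $d^{\,c}$.

Put

$$X_z=\{(y,w)\in V\times\mathbb C:\ w(z-v\cdot x)=1\},\qquad \eta=w\,\omega,$$

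and define $X'_z$ in the same way from $V'$. For reasons of dimension, $d\eta$ vanishes on $X_z$ and $\eta$ vanishes on $X'_z$. By Stokes' theorem for semialgebraic chains, integration of $\eta$ defines a linear functional on $H_k(X_z,X'_z;\mathbb C)$; see [22]. For $z\notin I$, our chain lifts to a relative cycle on which this functional equals $\Phi(z)$.

### B. Singular Points and Monodromy

Take the closures of the total spaces of $X_z$ and $X'_z$ in $\mathbb P^{m+1}\times\mathbb C$. Consider the canonical Whitney stratification compatible with them and with the hyperplane at infinity. Its strata are complex algebraic [23]. They are obtained in a bounded number of steps, each of which removes the closure of the locus where smoothness, compatibility, or Whitney's conditions fail. These are first-order conditions in a bounded number of variables. In affine charts, the strata therefore have degree at most $d^{\,c}$; see also [24].

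Let $S$ be the set of critical values of the coordinate $z$ on the strata. It is finite by the algebraic Sard theorem, and it has degree at most $d^{\,c}$. Thus $|S|\le d^{\,c}$. Add points if necessary so that $|S|\ge2$. By Thom's first isotopy lemma [25], the pairs $(X_z,X_z')$ form a locally trivial family over $U=\mathbb C\setminus S$.

Let $\mathcal F$ consist of the integrals of $\eta$ over flat families of relative homology classes. These functions are holomorphic. Indeed, a compact relative cycle in $V$ that avoids $\{v\cdot x=z_0\}$ also avoids the nearby hyperplanes, and its period is the integral of $\omega/(z-v\cdot x)$ over a fixed chain.

The local system $\mathcal F$ is a quotient of $H_k(X_z,X'_z;\mathbb C)$. Its dimension is at most $d^{\,c}$ by the bound on Betti numbers, and property 3 follows from (H1).

### C. Growth at the Singular Points

For $z\in U$, the strata induce a Whitney stratification of the fiber $\mathbb C^{m+1}$. The squared Euclidean norm has finitely many critical values on its strata. Let $R(z)$ be one plus the square root of the largest. By the isotopy lemma, $(X_z,X_z')$ deformation retracts onto its intersection with the closed ball of radius $R(z)$.

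Fix a sector in $U$ and a branch $f\in\mathcal F$ on it. Apply Hardt's theorem to the truncated pairs. Over each of finitely many connected parts of the sector, the class defining $f$ is represented by a continuous semialgebraic family of chains inside these balls.

In a fixed semialgebraic family, the number of intersections with a generic plane of complementary dimension is bounded. The Cauchy–Crofton formula therefore bounds the volumes of the chains by a constant times $R(z)^k$. The coefficients of $\eta$ are quadratic, so

$$|f(z)|=O\big(R(z)^{k+2}\big) \tag{6}$$

throughout the sector.

The graph of $R$ lies in a real algebraic surface of degree $b\le d^{\,c}$. Let $P(\operatorname{Re}z,\operatorname{Im}z)$ be the leading coefficient of its equation with respect to $R$. Cauchy's bound for roots gives

$$R(z)=O\big((1+|z|)^b/|P(z)|\big). \tag{7}$$

To remove the zeros of $P$ from this estimate, we average. By equivalence of norms on polynomials of degree at most $b$, the mean of $\log|P|$ over the disc with center $z$ and radius proportional to $|z-s|$ is at least $b\log|z-s|-O(1)$ as $z\to s$. Over a disc with center $z$ and radius proportional to $|z|$, it is at least $-O(1)$ as $z\to\infty$.

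Apply (6) and (7) in a slightly larger sector and use the submean inequality for $\log|f|$. We obtain $f=O(|z-s|^{-b(k+2)})$ at $s$ and $f=O(|z|^{b(k+2)})$ at infinity. This is property 2, and we have proved the following.

*Proposition 1:* For every piece of degree at most $d$ and every direction $v$, there is a period space of size at most $d^{\,c}$ that contains the germ of (5) at each point outside $I\cup S$.

## IV. Doubling Inequality for Sums of Periods

For a disc $D$, let $tD$ be the concentric disc with $t$ times the radius. We compare the maxima of a sum of periods on $D$ and on $2D$.

### A. Annihilation by a Chain of Wronskians

A finite-dimensional space of functions is annihilated by a product of first-order differential operators. This product will play the role that the annihilating filter plays in [1], [2].

Let $f_1,\dots,f_r$ be bounded and holomorphic on $8D$. Put $W_0=1$, and let $W_k=W(f_1,\dots,f_k)$ be the Wronskians. Suppose that, for some $z_1\in D$, all $W_k(z_1)$ are nonzero and

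$$\sum_{k=1}^rH_k\le H,\qquad H_k=\log\frac{\sup_{8D}|W_k|}{|W_k(z_1)|},\qquad H\ge r+1. \tag{8}$$

We may assume that $D$ is the unit disc. Rescaling the $f_k$ successively, we may also assume that $\sup_{8D}|W_k|=1$.

By Jensen's formula, $W_k$ has at most $CH_k$ zeros in $5D$. Let $\delta=1/(C_1H)$, with $C_1$ a large absolute constant. There is a path $\Gamma$ at distance at least $\delta$ from all these zeros, consisting of a centered circle of radius between $2$ and $3$ and a radial segment joining it to a point $z_*$ with $|z_*|=1/2$. Indeed, each zero excludes radii and angles of measure at most $C\delta$.

Divide $W_k$ by the Blaschke product of $8D$ formed from its zeros in $5D$, and apply Harnack's inequality. On the $\delta/2$-neighborhood of $\Gamma$, we get

$$e^{-L_k}\le|W_k|\le1,\qquad L_k=CH_k\log H,\quad L_0=0.$$

For $f$ in the span of the $f_k$, define

$$h_k=\frac{W(f_1,\dots,f_k,f)}{W_{k+1}},\qquad 0\le k<r.$$

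Then $f=W_1h_0$, and $h_{r-1}$ is constant. Jacobi's identity for Wronskians gives

$$h_{k-1}'=b_kh_k,\qquad b_k=\frac{W_{k-1}W_{k+1}}{W_k^2}. \tag{9}$$

Near $\Gamma$ we have $|b_k|^{\pm1}\le\beta_k=e^{L_{k-1}+2L_k+L_{k+1}}$, and $\prod_k\beta_k\le e^{CH\log H}$.

First use (9) to differentiate. Cauchy's estimate on $r$ nested discs about $z_*$ gives, for every $k$,

$$|h_k(z_*)|\le e^{L_1}(2r/\delta)^r\prod_l\beta_l\ \sup_D|f|\le e^{CH\log H}\sup_D|f|.$$

Next use (9) to integrate along $\Gamma$:

$$\sup_\Gamma|h_{k-1}|\le|h_{k-1}(z_*)|+C\beta_k\sup_\Gamma|h_k|.$$

Starting from the constant $h_{r-1}$, we obtain $\sup_\Gamma|f|\le e^{CH\log H}\sup_D|f|$. The maximum principle now gives the following.

*Proposition 2:* Under (8), every $f$ in the span of $f_1,\dots,f_r$ satisfies

$$\sup_{2D}|f|\le e^{CH\log H}\sup_D|f|.$$

### B. Hodge Norms of the Wronskians

Let $\mathcal F_1,\dots,\mathcal F_M$ be period spaces of size $q$. Let $S$ be the union of their singular sets, and let $\mathcal F$ be their sum on $U=\mathbb C\setminus S$. Both $|S|$ and $r=\dim\mathcal F$ are at most $Mq$. We may assume that $r\ge1$.

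An individual Wronskian is multivalued, so its growth at $S$ does not directly control it on a disc. We replace it by a single-valued norm. Choose a composition series of local systems

$$0=\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G_\ell=\mathcal F,\qquad \mathcal V_j=\mathcal G_j/\mathcal G_{j-1}.$$

Since $\mathcal F$ is a quotient of $\bigoplus_l\mathcal F_l$, each $\mathcal V_j$ is an irreducible subquotient of some $\mathcal F_l$. It therefore has rank at most $q$ and carries a Hodge metric.

For $1\le k\le r$, write $k=m+h$, where $m=\dim\mathcal G_{j-1}$ and $1\le h\le\dim\mathcal V_j$. Define

$$E_k=\det\mathcal V_1\otimes\dots\otimes\det\mathcal V_{j-1}\otimes\Lambda^h\mathcal V_j
\ \cong\ (\Lambda^m\mathcal G_{j-1})\wedge\Lambda^h\mathcal G_j\subset\Lambda^k\mathcal F.$$

The rule

$$\sigma_k(z)(f_1\wedge\dots\wedge f_k)=W(f_1,\dots,f_k)(z)$$

defines a holomorphic section of $E_k^*$. It is not identically zero, because linearly independent holomorphic functions have a nonzero Wronskian. The function $u_k=\log\|\sigma_k\|$ is single-valued on $U$, and (4) gives

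$$\Delta u_k\ge-A_0\lambda^2,\qquad A_0=CMq^4. \tag{10}$$

We next bound its growth. Suppose that $s$ belongs to $n_s$ of the $M$ singular sets. Near $s$, the space $\mathcal F$ has a spanning set in which all but at most $n_sq$ functions are holomorphic at $s$. By Cauchy's estimate, the derivatives of order less than $r$ of the remaining functions are $O(|z-s|^{-q-r})$ in sectors. Every Wronskian is therefore $O(|z-s|^{-n_sq(q+r)})$.

Within a sector at $s$, the hyperbolic distance from a fixed point to $z$ is at most $\log\log(1/|z-s|)+O(1)$. By (4), the norms of flat sections change there by at most a power of $\log(1/|z-s|)$. Hence

$$u_k\le-N_s\log|z-s|+O(1),\qquad N_s=n_sq(q+r)+1.$$

Since $\sum_sn_s\le Mq$, we have $\sum_sN_s\le3M^2q^3$. The same argument at infinity gives $u_k\le(rq+1)\log|z|+O(1)$.

Now put

$$\Psi(z)=\sum_{s\in S}N_s\log|z-s|+\frac{A_0}{2\pi}\int_U\log\frac{|z-\zeta|}{1+|\zeta|}\,\lambda(\zeta)^2\,dA(\zeta).$$

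By (10), both $\Psi$ and $u_k+\Psi$ are subharmonic on $U$. They are bounded above near $S$, so they extend subharmonically to $\mathbb C$. Since $U$ has hyperbolic area at most $2\pi Mq$, both are at most $K_0\log|z|+O(1)$ at infinity, where

$$K_0=CM^2q^5.$$

A subharmonic function on $\mathbb C$ with this growth, if not identically $-\infty$, equals

$$\text{constant}+\int\log\frac{|z-\zeta|}{1+|\zeta|}\,d\mu(\zeta)$$

for a positive measure $\mu$ of mass at most $K_0$. This follows from Jensen's formula, the Riesz decomposition, and Liouville's theorem; see [26]. The mean oscillation of $\log|z-\zeta|$ on a disc is bounded independently of the disc and of $\zeta$. Writing $u_k=(u_k+\Psi)-\Psi$, we conclude that

$$\frac1{|D|}\int_D\big|u_k-(u_k)_D\big|\,dA\le CK_0\qquad\text{for every disc }D, \tag{11}$$

where $(u_k)_D$ is the mean over $D$. The signal-dependent constants in the growth conditions do not appear in (11).

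### C. Choice of a Basis

Let $D$ be a disc with $20D\subset U$, and put $a_k=(u_k)_{16D}$. By (11), there is a point $z_1\in D$ with

$$\sum_{k=1}^r|u_k(z_1)-a_k|\le CrK_0. \tag{12}$$

In particular, every $\sigma_k(z_1)$ is nonzero. We construct a basis $f_1,\dots,f_r$ on $20D$ that is adapted to the composition series, is orthonormal at $z_1$ in each $\mathcal V_j$, and satisfies

$$|W_k(z_1)|=\|\sigma_k(z_1)\|,\qquad 1\le k\le r. \tag{13}$$

Suppose that the basis $f_1,\dots,f_m$ of $\mathcal G_{j-1}$ has been chosen. Since $W_m(z_1)\ne0$, each class in $\mathcal V_j$ has a unique representative whose derivatives of orders less than $m$ vanish at $z_1$. Let $e_l$ be the functional on $\mathcal V_j$ that takes the $l$th derivative of this representative at $z_1$. The Wronskian matrix is block triangular, so

$$\sigma_{m+h}(z_1)(f_1\wedge\dots\wedge f_m\wedge\,\cdot\,)=W_m(z_1)\,e_m\wedge\dots\wedge e_{m+h-1}.$$

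Apply Gram–Schmidt orthogonalization to $e_m,e_{m+1},\dots$ and take the dual basis. This extends the basis to $\mathcal G_j$ and gives (13).

The flat section $f_1\wedge\dots\wedge f_k$ of $E_k$ has norm one at $z_1$, and $16D$ has bounded hyperbolic diameter. Thus (4) gives $\log|W_k|\le u_k+CK_0$ on $16D$. By the submean inequality and (11),

$$\sup_{8D}\log|W_k|\le a_k+CK_0.$$

Together with (12) and (13), this proves (8) with $H=CM^3q^6$. By Proposition 2, every branch $f$ of an element of $\mathcal F$ satisfies

$$\sup_{2D}|f|\le\exp\big(CM^3q^6\log(Mq)\big)\sup_D|f|\qquad\text{if }20D\subset U. \tag{14}$$

### D. Discs Containing Singular Points

The branch of interest may be holomorphic at points where other branches are singular, and the positions of these points are unknown. Let $D$ therefore be any disc, normalized to be the unit disc. Let $f$ be holomorphic on $4D$, with germs in $\mathcal F$ on $4D\setminus S$.

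Put $\delta(z)=\min\{1,\operatorname{dist}(z,S)\}$. For $t\le1$, the set $\{\delta<t\}$ has area at most $\pi|S|t^2$. Hence

$$\int_{3D}\frac{dA}{\delta}\le C\sqrt{Mq}.$$

Averaging in polar coordinates gives a path with $\int|dz|/\delta\le C\sqrt{Mq}$, consisting of a centered circle of radius between $2$ and $3$ and a radial segment joining it to $|z|=1/2$.

Start at the inner end of this path. From a point $z_j$, advance by arc length $\delta(z_j)/50$ to obtain $z_{j+1}$. The path is exhausted in at most $C\sqrt{Mq}$ steps. The discs $D_j$ with centers $z_j$ and radii $\delta(z_j)/20$ cover it and satisfy

$$D_0\subset D,\qquad D_{j+1}\subset2D_j,\qquad20D_j\subset U.$$

Apply (14) along this chain, and then apply the maximum principle. Since $\sqrt t\log t\le Ct$, we obtain the main estimate.

*Proposition 3:* Let $D$ be any disc, and let $f$ be holomorphic on $4D$. Suppose that, away from the singular points, the germs of $f$ belong to a sum of $M$ period spaces of size $q$. Then

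$$\sup_{2D}|f|\le\exp(CM^4q^7)\sup_D|f|,$$

where $C$ is an absolute constant.

## V. Sampling With the Sinc and Gaussian Kernels

### A. Domination by Low-Order Moments

Let $g,g'\in\mathcal S(M,d)$ and $\nu=g-g'$. After rescaling, assume that $\Omega$ lies in the unit ball. Fix a unit vector $v$, and let $\Phi$ be the transform (5) of $\nu$. By Propositions 1 and 3,

$$\sup_{2D}|\Phi|\le e^{K_1}\sup_D|\Phi|,\qquad K_1=CM^4d^{\,c},$$

whenever $4D$ avoids $[-1,1]$.

Let $D_0$ be the disc with center $6$ and radius $1$. A point at distance $\varepsilon\le2$ from $[-1,1]$ can be reached from $D_0$ by a chain of at most $C\log(4/\varepsilon)$ such discs, each contained in the double of the preceding one. At such a point,

$$|\Phi(z)|\le(4/\varepsilon)^{CK_1}\sup_{D_0}|\Phi|. \tag{15}$$

For $|z|>1$, we have $\Phi(z)=\sum_jm_jz^{-j-1}$, where $m_j=\langle\nu,(v\cdot x)^j\rangle$. Cauchy's estimate on $|z|=2$ and (15) give

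$$|m_j|\le2^{j+1}4^{CK_1}\sup_{D_0}|\Phi|.$$

Since $|z|\ge5$ on $D_0$, it follows that, for every integer $K\ge1$,

$$\sup_{D_0}|\Phi|\le\max_{j\le K}|m_j|+2^{-K}4^{CK_1}\sup_{D_0}|\Phi|.$$

Take $K$ to be a sufficiently large constant multiple of $K_1$, and put

$$\mathfrak m=\max_{|\alpha|\le K}|\langle\nu,x^\alpha\rangle|.$$

The last term in the preceding inequality can then be absorbed on the left. Thus (15) becomes $|\Phi(z)|\le e^{CK}\varepsilon^{-K}\mathfrak m$ for $\varepsilon\le1$, uniformly in $v$.

The Fourier transform of $\nu$ is given by

$$\widehat\nu(tv)=\frac1{2\pi i}\oint e^{-itz}\Phi(z)\,dz,\qquad t\ge0.$$

Choosing the contour at distance $\varepsilon=(1+t/K)^{-1}$ from $[-1,1]$ gives

$$|\widehat\nu(\xi)|\le e^{CK}(1+|\xi|/K)^K\,\mathfrak m,\qquad\xi\in\mathbb R^n. \tag{16}$$

Now let $\phi$ be holomorphic and bounded by one on a fixed complex neighborhood of $\Omega$, and put $L=K+n+1$. There is a smooth cutoff $\chi$, equal to one near $\Omega$ and supported in a fixed compact part of this neighborhood, with $|\partial^\alpha\chi|\le(CL)^{|\alpha|}$ for $|\alpha|\le L$. It is obtained by convolving an indicator function with $L$ bumps of width proportional to $1/L$.

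By Cauchy's estimates, $\chi\phi$ satisfies the same derivative bounds. Hence

$$|\widehat{\chi\phi}(\xi)|\le C^L(1+|\xi|/L)^{-L}.$$

Fourier inversion and (16) give $|\langle\nu,\phi\rangle|\le e^{CK}\mathfrak m$. We have proved the following.

*Proposition 4:* There is an integer $K\le CM^4d^{\,c}$ with the following property. For every complex neighborhood $\mathcal U$ of $\Omega$, every bounded holomorphic $\phi$ on $\mathcal U$, and all $g,g'\in\mathcal S(M,d)$,

$$|\langle g-g',\phi\rangle|\le e^{C_{\mathcal U}K}\,\sup_{\mathcal U}|\phi|\ \max_{|\alpha|\le K}|\langle g-g',x^\alpha\rangle|. \tag{17}$$

The constant $C_{\mathcal U}$ depends only on $\Omega$ and $\mathcal U$.

The total variation of $g-g'$ does not appear in (17). This is what will turn approximate reproduction of polynomials into exact uniqueness.

### B. Form of the Samples

For the sinc kernel, periodize $g$ with period $T>2a$ in each coordinate, and put $\omega_0=2\pi/T$. Use the passband $[-B\omega_0,B\omega_0]^n$ and the spacing $T_s=T/(2B+1)$. A discrete Fourier transform of the $(2B+1)^n$ samples (1) gives $\widehat g(\omega_0k)$ for $|k|_\infty\le B$, as in [2].

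For the Gaussian kernel $\varphi(x)=e^{-|x|^2/2\sigma^2}$ and any spacing $T_s>0$, multiply the sample $y[k]$ by $e^{|k|^2T_s^2/2\sigma^2}$, again as in [2].

In both cases we obtain the numbers

$$Y_g[k]=\Big\langle g,\ \prod_{l=1}^n\psi(x_l)e^{\gamma k_lx_l}\Big\rangle,\qquad k\in\{0,\dots,B\}^n. \tag{18}$$

For the sinc kernel, $\psi=1$ and $\gamma=-i\omega_0$. For the Gaussian kernel, $\psi(t)=e^{-t^2/2\sigma^2}$ and $\gamma=T_s/\sigma^2$. In either case, $\psi$ is entire and has no zeros, and $t\mapsto e^{\gamma t}$ is injective on a complex neighborhood of $[-a,a]$.

### C. Uniqueness and Extrapolation

Choose closed rectangles $Q_1\subset\operatorname{int}Q_2$ in that neighborhood, with $[-a,a]\subset\operatorname{int}Q_1$. Their images under $t\mapsto e^{\gamma t}$ are nested closed Jordan domains. By the Bernstein–Walsh approximation theorem [26], there is a fixed $\kappa>0$ such that every function holomorphic and bounded by one on $Q_2$ is within $Ce^{-\kappa B}$, on $Q_1$, of a polynomial of degree at most $B$ in $e^{\gamma t}$.

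Apply this to $t^j/\psi(t)$ for $j\le K$, and take products over the coordinates. For each $|\alpha|\le K$, we obtain

$$x^\alpha=\sum_{k\in\{0,\dots,B\}^n}c_{\alpha k}\prod_{l=1}^n\psi(x_l)e^{\gamma k_lx_l}+\phi_\alpha(x),\qquad \sup_{Q_1^n}|\phi_\alpha|\le e^{CK-\kappa B}.$$

The approximating polynomials are bounded by $e^{CK}$ on a fixed polydisc, so $\sum_k|c_{\alpha k}|\le e^{C(K+B)}$.

Pair this identity with $\nu=g-g'$, and apply Proposition 4 to the error $\phi_\alpha$. This gives

$$\mathfrak m\le e^{C(K+B)}\max_k|Y_g[k]-Y_{g'}[k]|+e^{CK-\kappa B}\,\mathfrak m. \tag{19}$$

When $B$ is a sufficiently large constant multiple of $K$, the last term is at most $\mathfrak m/2$. Substituting the resulting bound on $\mathfrak m$ into (16) yields the sampling theorem.

*Proposition 5:* Fix $n$ and $\Omega=[-a,a]^n$. Fix either a period $T>2a$ for the sinc kernel, or a width $\sigma>0$ and a spacing $T_s>0$ for the Gaussian kernel. There are $c=c(n)$ and constants $C,C'$, depending only on these data, such that the following holds with

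$$B_0=\lceil CM^4d^{\,c}\rceil.$$

For every $B\ge B_0$, a signal in $\mathcal S(M,d)$ is uniquely determined within $\mathcal S(M,d)$ by its $(2B+1)^n$ uniform sinc samples of bandwidth $B$, or, respectively, by its Gaussian samples indexed by $\{0,\dots,B\}^n$. Moreover, for all $g,g'\in\mathcal S(M,d)$ and $\xi\in\mathbb R^n$,

$$|\widehat g(\xi)-\widehat{g'}(\xi)|\le e^{C'B_0}\Big(1+\frac{|\xi|}{B_0}\Big)^{B_0}\max_{k\in\{0,\dots,B_0\}^n}|Y_g[k]-Y_{g'}[k]|. \tag{20}$$

Thus every value of the Fourier transform is a Lipschitz function of the samples on the whole class, including its degenerate members. The uniqueness statement also holds for any known point spread function with the same passband whose transfer function is nonzero at the frequencies $\omega_0k$, $|k|_\infty\le B$.

The condition $T>2a$ is needed, since for $T\le2a$ two Diracs in $\Omega$ can have the same periodization. The sinc bandwidth must also be at least $M$. To see this, place $2B+2$ points on a line parallel to a coordinate axis. Their lowpass coefficients impose only $2B+1$ real linear conditions, so some nonzero real weights give zero data. Splitting the points into two halves gives distinct signals with at most $B+1$ Diracs each and equal samples.

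## VI. Sampling at the Rate of Innovation

We now compare the number of samples with the number of degrees of freedom. A *semialgebraic model with $p$ degrees of freedom* is a family $g_t\in\mathcal S(M,d)$ indexed by a semialgebraic set of dimension $p$, such that the graphs defining its pieces form semialgebraic families. For example, sums of $M$ filled ellipses with unknown constant intensities have $p=6M$.

By the theorem on parameter integrals of subanalytic functions [27], each Fourier coefficient of $g_t$ is a function of $t$ definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. We can therefore count dimensions of the sets below by their fibers [28]. The counting follows [29], [30], and Proposition 5 supplies the nondegeneracy that it requires. Put $N=2p+1$.

First keep the sinc kernel, with $T>2a$ and $B\ge B_0$. If $g_t\ne g_{t'}$, their filtered difference is a nonzero trigonometric polynomial. The $N$-tuples of points in $[0,T]^n$ at which it vanishes form a set of dimension at most $N(n-1)$. The union over all such pairs $(t,t')$ has dimension at most

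$$2p+N(n-1)<Nn.$$

Thus almost every $N$-tuple separates all signals of the model.

Next fix distinct positions $x_1,\dots,x_N\in\Omega$, for instance on a uniform grid, and let $T>4a$. Let $\mathcal T_B$ be the space of real $T$-periodic trigonometric polynomials with frequencies $|k|_\infty\le B$, where $B\ge C(MN)^4d^{\,c}$. For $\nu=g_t-g_{t'}\ne0$, we claim that the $N$ functionals

$$\varphi\longmapsto\langle\nu,\varphi(x-x_j)\rangle,\qquad\varphi\in\mathcal T_B,$$

are linearly independent.

A nontrivial real combination of them is integration against $\sum_jc_j\nu(\cdot+x_j)$. The Fourier transform of this measure is

$$\widehat\nu(\xi)\sum_jc_je^{i\xi\cdot x_j},$$

a product of two nonzero entire functions, so the measure is nonzero. It consists of at most $2MN$ pieces of degree at most $d$ in $[-2a,2a]^n$. By Proposition 5, it does not annihilate $\mathcal T_B$, which proves the claim.

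The kernels that confuse a given pair of distinct signals therefore form a subspace of codimension $N$. Their union over all pairs has dimension at most $2p+\dim\mathcal T_B-N<\dim\mathcal T_B$. This gives our last result.

*Proposition 6:* Consider a semialgebraic model in $\mathcal S(M,d)$ with $p$ degrees of freedom, and let $N=2p+1$.

1. If $T>2a$ and $B\ge B_0$, then for almost every choice of $N$ positions, the sinc samples at those positions determine every signal within the model.
2. If $T>4a$ and $B\ge C(MN)^4d^{\,c}$, then for any $N$ distinct positions in $\Omega$ and almost every $\varphi\in\mathcal T_B$, the samples $\langle g,\varphi(x-x_j)\rangle$ determine every signal within the model.

In both statements, the exceptional set concerns the sampling device, and no signal is excluded. If distinct parameters give distinct signals, at least $p$ real samples are necessary, because an injective definable map cannot lower dimension. The sample count is then optimal up to a factor of two and one additional sample.

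## VII. Conclusion

We have shown that, in fixed dimension, bounded semialgebraic densities on semialgebraic sets in a fixed cube admit exact sampling with polynomially many uniform samples. This holds for the Gaussian kernel, and for the sinc kernel when the period exceeds the side of the cube. With a larger period and a generic kernel of polynomial bandwidth, a semialgebraic model with $p$ degrees of freedom needs only $2p+1$ samples. As far as unique determination is concerned, this confirms the prediction of [2] for a class that contains Diracs, lines, and polygons together with their curved and higher-dimensional counterparts.

Several questions remain open. The optimal sinc bandwidth for fixed $d$ lies between $M$ and a constant times $M^4$, and we have not tried to optimize the exponent of $d$. The constant in (20) is exponentially large, and it would be useful to know how much it improves under separation assumptions. Finally, our proofs do not provide an efficient way to compute a signal from its samples.
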